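\documentclass{article}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,booktabs,enumitem,amsmath,amssymb,amsthm,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Variational autoencoders on nonlinear manifolds:\\ a sharp Whitney-type bound for local minima and training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variational autoencoder (VAE) with spare latent units switches some of them off during training. Dai and Wipf (2019) conjectured that the number left active is the dimension $n$ of the data manifold. For general nonlinear manifolds, existing proofs concern global minima. Koehler et al.\ (2022) observed that training often keeps more than $n$ units, though not many more. We determine how large the excess can be. Suppose that the decoder is expressive and has small variance, the encoder has bounded weights, and reconstruction errors are of the size of the decoder noise. Then every local minimum has between $n$ and $2n$ active units, whatever the topology, the ambient dimension and the latent dimension. (For a constant diagonal encoder covariance, units with exactly equal variances are counted once.) The bound is sharp: for $n\ge2$, every count from $n+1$ to $2n$ occurs at a suboptimal local minimum that traps training, even when the manifold is a disc. Slowly varying input-dependent covariances improve the bound to $2n-1$ if they are diagonal and to $n$ if they are full. Finally, we extend the bound $2n$ to limits of gradient flow on finite networks from almost every initialization, and prove a version for randomly perturbed training that holds from every initialization and needs no assumption on reconstruction.
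\end{abstract}

\section{Introduction}

VAEs are used to find low-dimensional representations as well as to generate samples. Their appeal for this purpose is that the size of the representation need not be known in advance. As the decoder variance shrinks, each encoder variance tends to move towards $0$ or $1$, and only units of the first kind, the \emph{active} units, carry information. \citet{dai2019diagnosing} argued that on an $n$-dimensional data manifold exactly $n$ units remain active, and built a two-stage training method on this prediction. \citet{zheng2022} established it for global minimizers of Lipschitz VAEs on manifolds diffeomorphic to $\R^n$.

Training need not find a global minimizer. \citet{koehler2022} therefore studied the dynamics, and proved a bias towards low rank for linear VAEs. Their nonlinear experiments showed two further effects. The learned dimension often exceeds $n$, and yet it stays small when many more units are available. They left open how this depends on the architecture, the optimizer and the data.

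We ask how many units can survive local optimization on a nonlinear manifold. The answer is $2n$, the dimension in the embedding theorem of \citet{whitney1944}. Under the hypotheses of Section~\ref{s:setup}, we show the following.
\begin{itemize}[leftmargin=*]
\item The \textbf{landscape} has no local minimum with more than $2n$ active units. A stationary point with more is a strict saddle. This holds for any bounded encoder network and any compact manifold.
\item The bound is \textbf{sharp}. For $n\ge2$ and each $k$ with $n<k\le2n$, there are data on which an open set of initializations keeps $k$ units forever, although the same architecture has a much better solution with $n$ units.
\item The \textbf{encoder covariance} matters. Letting it depend on the input lowers the bound to $2n-1$ in the diagonal case and to $n$ in the full case.
\item \textbf{Training} inherits the bound $2n$. Gradient flow almost never converges to the saddles above, and small random perturbations let any descent method escape from points with too many sharply encoded units.
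\end{itemize}

\paragraph{Organization:} Section~\ref{s:results} gives informal statements and the idea of the proof. Section~\ref{s:landscape} treats the landscape, Section~\ref{s:training} treats training, and Section~\ref{s:sim} compares the results with published simulations.

\section{Setup}\label{s:setup}

\paragraph{Data distribution:} The data manifold $M\subset\R^d$ is compact and smooth, has dimension $n\ge1$, and may have a boundary. A sample $X$ has an arbitrary density $p^*$ with respect to the volume measure of $M$. Derivatives $\nabla g$ are taken along $M$.

\paragraph{Parameterization of the trained model:} The prior is $\mathcal N(0,I_r)$, the decoder is $\mathcal N(f(z),\eps^2I_d)$, and the encoder is $\mathcal N(g(x),D(x))$. The code of $X$ is $Z=g(X)+D(X)^{1/2}N$, with $N$ an independent standard Gaussian. Up to a constant, the loss is
\[
L(f,g,D,\eps)=d\log\eps+\frac12\,\E\Big[\frac{\|X-f(Z)\|^2}{\eps^2}+\|g(X)\|^2+\Tr D(X)-\log\det D(X)\Big].
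\]
The covariance $D$ may be constant or input-dependent, and diagonal or full. \citet{koehler2022} take it constant and diagonal. The \emph{number of active units} at $x$ is the number of eigenvalues of $D(x)$ that are at most $1/2$.

No bound in terms of $n$ can hold for weak decoders: an affine decoder needs as many units as the dimension of the affine hull of the data. We first let $f$ be unconstrained, and return to finite networks in Section~\ref{s:training}. The optimal decoder is $f_*(z)=\E[X\mid Z=z]$. Put
\[
L_*(g,D,\eps)=L(f_*,g,D,\eps),\qquad m(g,D,\eps)=\eps^{-2}\,\E\|X-f_*(Z)\|^2 .
\]
Rotating the latent space changes nothing: for orthogonal $R$,
\begin{equation}\label{e:rot}
L_*(Rg,RDR^T,\eps)=L_*(g,D,\eps).
\end{equation}

\paragraph{Boundedness and accuracy:} Fix $K\ge1$ and $p>2$. Fix also a class $\mathcal G$ of $K$-Lipschitz maps $M\to\R^r$ that is closed under orthogonal transformations of $\R^r$ and compact for the norm $\|g\|_\infty+\|\nabla g\|_{L^2}$. Any fixed feedforward architecture with bounded weights and Lipschitz activations, including ReLU, lies in such a class. This follows because composition with a Lipschitz scalar function is continuous on $W^{1,2}$ \citep{marcus1979}.

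We call $(g,D,\eps)$ \emph{bounded} if $g\in\mathcal G$ and
\begin{equation}\label{e:bounded}
(\eps^2/K)\,I\preceq D\preceq K I .
\end{equation}
For a linear decoder with columns $a_i$, the optimal variances are $\eps^2/(\|a_i\|^2+\eps^2)$. So \eqref{e:bounded} is the analogue of the hypothesis in Theorem~5 of \citet{koehler2022}. We call $(g,D,\eps)$ \emph{accurate} if some decoder $f$ satisfies
\begin{equation}\label{e:acc}
\big(\E\|X-f(Z)\|^p\big)^{1/p}\le K\eps .
\end{equation}
With $p=2$ and $K=\sqrt d$ this is automatic when $\eps$ is optimal for $f$. Asking for some $p>2$ excludes models whose error is dominated by rare confusions between distant points.

\section{Our Results}\label{s:results}

\paragraph{Landscape analysis: at most $2n$ units survive.} A point is \emph{second-order stationary} if the gradient vanishes and the Hessian is positive semidefinite. Every local minimum has this property.

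\begin{theorem}[Informal version of Theorem~\ref{t:main} and Corollary~\ref{c:uniform}]\label{t:i1}
As $\eps\to0$, at bounded and accurate second-order stationary points of $L_*$, each encoder variance is either of order $\eps^2$ or close to $1$. The number $k$ of active units satisfies:
\begin{center}
\begin{tabular}{ll}
\toprule
Encoder covariance & Active units\\
\midrule
constant & $n\le k\le 2n$\\
input-dependent, diagonal & $n\le k\le 2n-1$\\
input-dependent, full & $k=n$\\
\bottomrule
\end{tabular}
\end{center}
For a constant diagonal covariance, the upper bound counts exactly equal variances once. Input-dependent covariances are assumed to vary slowly at scale $\eps$.
\end{theorem}

The proof does not use Whitney's theorem. On the active units, let $Q=\eps^2D^{-1}$. For small $\eps$, the part of the loss that depends on $Q$ is
\[
\tfrac12\,\E\Tr\big(\nabla g^TQ\,\nabla g\big)^{-1}+\tfrac12\log\det Q .
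\]
The first term is convex, but at each data point it sees only an $n\times n$ compression of $Q$. The second is concave in all $k(k+1)/2$ directions. Stationarity fixes the relative size of the two terms. The trace of the Hessian over volume-preserving changes of $Q$ is then a positive multiple of
\[
\tfrac12\,k(2n+1-k)-1 ,
\]
regardless of the data and the encoder. This is negative once $k>2n$.

\paragraph{Every count up to $2n$ occurs.} When the trace is positive, suitable data make the whole Hessian positive.

\begin{theorem}[Informal version of Theorem~\ref{t:trap}]
Let $n\ge2$ and $n<k\le2n$. There are data on the graph of a smooth function over an $n$-dimensional ball such that, with a linear encoder and any small fixed $\eps$, training from an open set of initializations keeps exactly $k$ active units. Its loss stays at least $(k-n)\log(1/\eps)-O(1)$ above the optimum.
\end{theorem}

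The excess dimension is therefore not always a matter of topology or of stopping too early. These traps do depend on the limited capacity of the encoder, as Proposition~\ref{p:bump} shows.

\paragraph{Nonlinear VAE: implicit bias of training.} Both statements below concern constant covariances.

\begin{theorem}[Informal version of Theorems~\ref{t:flow} and~\ref{t:kick}]
Suppose $\eps$ is kept above a small floor $\eps_1$.
\begin{enumerate}
\item Train an encoder network and a wide decoder network jointly by gradient flow. From almost every initialization, any bounded and accurate limit with small $\eps$ obeys the bound $n\le k\le2n$, with the same proviso about equal variances.
\item Let $n\ge2$. Alternate any descent method with small random perturbations of the encoder, refitting the decoder after each. From every initialization, the expected number of rounds spent at bounded points with small $\eps$ and more than $2n$ variances of order $\eps^2$ is $O(\log(1/\eps_1))$.
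\end{enumerate}
\end{theorem}

The second statement needs neither accuracy nor convergence, and makes no exception for equal variances.

\paragraph{Scope.} All results concern the population loss and the number of active units. They do not say that the generator recovers the density. As in \citet{koehler2022}, boundedness is assumed and not derived from the dynamics. The thresholds on $\eps$ and on the width come from compactness and are not explicit. We do not claim that $2n-1$ is sharp in the second row of Theorem~\ref{t:i1}.

\subsection{Related work}

\paragraph{Dimension recovery by VAEs.} \citet{dai2018} and \citet{lucas2019} analyzed local minima for affine decoders. \citet{wipf2023} gave conditions that exclude bad local minima for a single-layer decoder designed for sparse regression. \citet{zheng2022} treated global minima on nonlinear manifolds, and \citet{lu2025} treated global minima of a modified VAE on unions of manifolds. Theorem~4 of \citet{koehler2022} constructs solutions of excess dimension whose loss tends to $-\infty$, without claiming that they are local minima. \citet{dai2020} exhibited local minima with collapsed posteriors. We know of no earlier upper bound in terms of $n$ at local minima on general nonlinear manifolds.

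\paragraph{Small-noise expansions and dynamics.} Expansions of the loss in terms of Jacobians appear in \citet{rolinek2019}, \citet{kumar2020} and \citet{reizinger2022}. \citet{kalinin2026} eliminates the decoder, as we do, to study finitely many prototypes. \citet{surendran2024} prove convergence to approximately stationary points, and \citet{das2026} derive mean-field dynamics for autoencoders with a scalar bottleneck.

\paragraph{Techniques.} Averaging a second variation over a family of ambient deformations is the method of \citet{lawson1973} for minimal submanifolds. Our argument for input-dependent diagonal covariances resembles the second-order bounds for nonconvex sparse regression in \citet{chen2010}. Lemma~\ref{l:limit} is a Bernstein--von Mises statement \citep{vaart1998}, related to the MMSE dimension of \citet{wu2011}. Removing self-intersections by a random linear perturbation follows \citet{sauer1991}, and perturbing to escape saddles follows \citet{jin2017}.

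\section{VAE Landscape Analysis}\label{s:landscape}

\paragraph{Preliminaries and notation.} Call a sequence $(g_t,D_t,\eps_t)$ with $\eps_t\to0$ \emph{regular} if:
\begin{enumerate}[label=(R\arabic*)]
\item The $g_t$ are uniformly Lipschitz, $g_t\to g$ uniformly, and $\nabla g_t\to\nabla g$ in $L^2(M)$.
\item Condition \eqref{e:bounded} holds with one constant $K$. For almost every $x$, we have $A_t(x):=\eps_tD_t(x)^{-1/2}\to A(x)$ and $D_t(x)\to D_\infty(x)$.
\item For each $R>0$, $D_t(x')^{-1/2}D_t(x)^{1/2}\to I$ uniformly over $\|x-x'\|\le R\eps_t$.
\end{enumerate}
The sequence is \emph{accurate} if \eqref{e:acc} holds for all $t$ with the same $K$ and $p>2$.

For constant covariances, every bounded sequence with $\eps_t\to0$ has a regular subsequence. For diagonal covariances, (R3) holds if the log-variances have Lipschitz constants $o(1/\eps_t)$. For full covariances (R3) is more restrictive, since it excludes an active subspace that turns at a fixed rate as $x$ varies.

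Let $T(x)\in\R^{d\times n}$ be a measurable orthonormal tangent frame, and write $\nabla g(x)\in\R^{r\times n}$ in this frame. Define
\[
J=A\nabla g,\qquad G=J^TJ,\qquad J^+=G^{-1}J^T,\qquad P=JJ^+,\qquad W=(J^+)^TJ^+ .
\]
Inside expectations these are evaluated at $X$. The last three require $G$ to be invertible, and we set $\Tr G^{-1}=\infty$ otherwise. The matrix $P$ is an orthogonal projection of rank $n$. The matrix $W$ is positive semidefinite of rank $n$, with $WP=PW=W$ and $\Tr W=\Tr G^{-1}$. Since $A_tD_t^{1/2}=\eps_tI$,
\begin{equation}\label{e:split}
D_\infty=0\ \text{ on the range of }A,\qquad W=0\ \text{ on the kernel of }A .
\end{equation}

A \emph{direction} is a continuous map $S$ from $M$ to the symmetric $r\times r$ matrices. The following lemma is proved in Appendix~\ref{a:limit}.

\begin{lemma}[Small-noise limit]\label{l:limit}
For a regular sequence, let $m_t=m(g_t,D_t,\eps_t)$ and let $Z_t$ be the code.
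\begin{enumerate}
\item We have $\liminf_t m_t\ge\E\Tr G^{-1}$.
\item If the sequence is accurate, then $G$ is almost surely invertible and $m_t\to\E\Tr G^{-1}<\infty$. Moreover, for every direction $S$ and every $p'<p$, in $L^{p'}$,
\begin{align*}
e_t&:=\eps_t^{-1}\big(\E[X\mid Z_t]-X\big)\ \to\ TJ^+N,\\
h_t&:=\eps_t^{-1}\Cov\big(X,\ \tfrac12\Tr S(X)-\tfrac12N^TS(X)N\ \big|\ Z_t\big)\ \to\ TJ^+S(I-P)N .
\end{align*}
\end{enumerate}
\end{lemma}

\subsection{The second variation}

Consider a smooth path of Gaussian encoders $q_s(z\mid x)$ at fixed $\eps$. We will only use paths whose means, covariances, inverse covariances and their $s$-derivatives are bounded uniformly in $x$. Take expectations under $q_0$, and put
\[
\rho_s=\frac{q_s(Z\mid X)}{q_0(Z\mid X)},\qquad e=\frac{f_*(Z)-X}{\eps},\qquad h=-\E[\dot\rho\,e\mid Z],
\]
where dots denote derivatives at $s=0$. Minimizing over the decoder pointwise in $Z$ gives
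\[
m(s)=\E\big[\rho_s\|e\|^2\big]-\E\,\frac{\|\E[\rho_se\mid Z]\|^2}{\E[\rho_s\mid Z]} .
\]
This is smooth in $s$. Indeed $e$ is bounded and every derivative of $q_s$ is bounded by $q_s$ times a polynomial in $\|z\|$, so we may differentiate under the integrals. Since $\E[e\mid Z]=0$, the first two derivatives of $m$ at $0$ equal those of $\E[\rho_s\|e+sh\|^2]$:
\begin{equation}\label{e:var}
\dot m=\E\big[\dot\rho\|e\|^2+2\langle e,h\rangle\big],\qquad
\ddot m=\E\big[\ddot\rho\|e\|^2+4\dot\rho\langle e,h\rangle+2\|h\|^2\big].
\end{equation}
The variables $\dot\rho$ and $\ddot\rho$ are polynomials in $N$ with bounded coefficients. Hence the right-hand sides are continuous in $(e,h)\in L^{p'}\times L^2$ for every $p'>2$.

For a direction $S$, define
\[
\ell_{t,S}(s)=2L_*\big(g_t,\ D_t^{1/2}(I+sS)^{-1}D_t^{1/2},\ \eps_t\big).
\]

\begin{lemma}[Limiting gradient and Hessian]\label{l:hess}
For a regular and accurate sequence,
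\[
\ell'_{t,S}(0)\to\E\Tr\big[(I-D_\infty-W)S\big],\qquad
\ell''_{t,S}(0)\to\E\Tr\big[2WSPS+2D_\infty S^2-S^2\big].
\]
\end{lemma}

\begin{proof}
Here $\rho_s=\det(I+sS)^{1/2}\exp(-sN^TSN/2)$, which does not depend on $t$. The pair $(e,h)$ in \eqref{e:var} is the pair $(e_t,h_t)$ of Lemma~\ref{l:limit}. So $\dot m$ and $\ddot m$ converge to the derivatives at $0$ of
\[
\E\big[\rho_s\|J^+(I+sS-sSP)N\|^2\big].
\]
Under the weight $\rho_s$, the vector $N$ has covariance $(I+sS)^{-1}$ given $X$. The last expression therefore equals
\[
\E\Tr\big[W\big(I+sS-sSP-sPS+s^2SP(I+sS)^{-1}PS\big)\big]
=\E\Tr\big[W-sWS+s^2WSPS\big]+O(s^3).
\]
Up to a constant, the rest of $\ell_{t,S}(s)$ is $\E[\Tr(D_t(I+sS)^{-1})+\log\det(I+sS)]$. Its first two derivatives at $0$ are $\E\Tr[(I-D_t)S]$ and $\E\Tr[2D_tS^2-S^2]$, and these converge by (R2).
\end{proof}

The next identity is the source of the number $2n$.

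\begin{lemma}[Trace of the Hessian]\label{l:count}
Let $k\ge2$. Let $W\succeq0$ and $0\preceq P\preceq I$ be random $k\times k$ matrices with $\E W=I$ and $\Tr P\le n$. Define $\mathcal H(S)=2\,\E\Tr(WSPS)-\Tr S^2$. If $(S_\alpha)$ is an orthonormal basis of the traceless symmetric matrices, then
\[
\sum_\alpha\mathcal H(S_\alpha)\le\tfrac12k(2n+1-k)-1 .
\]
Equality holds if $\Tr P=n$ and $WP=W$.
\end{lemma}

\begin{proof}
Summing $SPS$ over the standard orthonormal basis of all symmetric matrices gives $\frac12(\Tr P)I+\frac12P$. The sum does not depend on the basis. Removing the term $S=I/\sqrt k$ gives
\[
2\sum_\alpha S_\alpha PS_\alpha=(\Tr P)\,I+(1-2/k)P\preceq(n+1-2/k)\,I .
\]
There are $k(k+1)/2-1$ basis elements, and $\E\Tr W=k$. So the sum in the lemma is at most $k(n+1)-2-k(k+1)/2+1$, as claimed. The equality case follows from the same identity.
\end{proof}

\subsection{Upper bounds on the number of active units}

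A sequence is \emph{stable in direction $S$} if $\ell'_{t,S}(0)\to0$ and $\liminf_t\ell''_{t,S}(0)\ge0$. This allows approximate stationarity.

\begin{theorem}\label{t:main}
Consider a regular and accurate sequence, and let $k(x)=\rank A(x)$. Then $k(X)\ge n$ almost surely, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item Suppose the $D_t$ are constant and diagonal, and the sequence is stable in all constant diagonal directions. Let $E\subset\{i:A_{ii}>0\}$. If the sequence is also stable in all constant directions supported on $E\times E$, then $|E|\le2n$.
\item If the $D_t$ are diagonal and the sequence is stable in all diagonal directions, then $k(X)\le2n-1$ almost surely.
\item If the sequence is stable in all directions, then $k(X)=n$ almost surely.
\end{enumerate}
In each case, almost surely, $k(X)$ eigenvalues of $D_t(X)$ are of order $\eps_t^2$ and the others tend to $1$.
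\end{theorem}

\begin{proof}
By Lemma~\ref{l:limit}, $J=A\nabla g$ has rank $n$, so $k(X)\ge n$. We now apply Lemma~\ref{l:hess}.

(a) The first-order conditions in diagonal directions read $\E W_{ii}+(D_\infty)_{ii}=1$. By \eqref{e:split}, $(D_\infty)_{ii}$ is $0$ if $A_{ii}>0$ and $1$ otherwise. Let $W_E$ and $P_E$ be the $E\times E$ blocks of $W$ and $P$. Then $0\preceq P_E\preceq I$ and $\Tr P_E\le n$. The conditions in directions supported on $E\times E$ say that $\E W_E=I$ and that the form $\mathcal H$ built from $W_E,P_E$ is nonnegative. If $|E|\ge2n+1$, Lemma~\ref{l:count} gives $\sum_\alpha\mathcal H(S_\alpha)\le-1$, a contradiction.

(b) Use directions $a(x)\,\mathrm{diag}(u)$ with $a$ continuous and $u\in\mathbb Q^r$. Since $W$ is integrable and $a$ is arbitrary, both conditions hold pointwise almost surely. The first gives $W_{ii}+(D_\infty)_{ii}=1$. As in (a), this determines $D_\infty$, and it shows $W_{ii}=1$ whenever $A_{ii}>0$. The second says that the $k(X)\times k(X)$ matrix
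\[
H_{ij}=2W_{ij}P_{ij}-\delta_{ij},\qquad A_{ii},A_{jj}>0,
\]
is positive semidefinite. Its row sums are $2(WP)_{ii}-1=1$, so it has $1$ as an eigenvalue. Therefore
\[
1\le\Tr H=2\Tr P-k(X)=2n-k(X).
\]

(c) The first-order condition now gives $W+D_\infty=I$ almost surely. By \eqref{e:split}, $W$ and $D_\infty$ are the orthogonal projections onto the range and the kernel of $A$. Hence $k(X)=\rank W=n$.

In all three cases $D_\infty$ is the projection onto $\ker A$. Together with $A_t\to A$, this proves the last assertion.
\end{proof}

For constant covariances, compactness gives a statement at fixed $\eps$. In the \emph{full model}, call $(g,D,\eps)$ \emph{stable} if $D$ is second-order stationary for $L_*(g,\cdot,\eps)$. In the \emph{diagonal model}, call it stable if the origin is second-order stationary for
\begin{equation}\label{e:chart}
(\Omega,\Lambda)\mapsto L_*(e^{\Omega}g,\,De^{\Lambda},\,\eps),\qquad \Omega\text{ antisymmetric},\ \Lambda\text{ diagonal}.
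\end{equation}
If $g$ has a trainable linear output layer, every local minimum of $L_*$ is stable.

\begin{corollary}\label{c:uniform}
There is $\eps_0>0$, depending on the data and on $\mathcal G,K,p$, such that the following holds at every bounded, accurate and stable point with constant $D$ and $\eps\le\eps_0$. No eigenvalue of $D$ lies in $[1/4,3/4]$, and at least $n$ units are active. In the full model, at most $2n$ units are active. In the diagonal model, the active variances take at most $2n$ distinct values.
\end{corollary}

\begin{proof}
Otherwise take counterexamples with $\eps_t\to0$. By \eqref{e:rot} we may assume that every $D_t$ is diagonal, and we may pass to a regular subsequence. Theorem~\ref{t:main}(a), applied with $E=\emptyset$, gives the first two claims for large $t$. It also identifies the active units with $\{i:A_{ii}>0\}$. In the full model, apply it again with $E$ equal to this set.

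In the diagonal model, pass to a subsequence on which one set $E$ of $2n+1$ active units has pairwise distinct variances. By \eqref{e:rot}, the function \eqref{e:chart} equals $L_*(g,e^{-\Omega}De^\Lambda e^\Omega,\eps)$. The differential of $(\Omega,\Lambda)\mapsto e^{-\Omega}De^\Lambda e^\Omega$ at the origin has diagonal entries $D_{ii}\Lambda_{ii}$ and off-diagonal entries $(D_{ii}-D_{jj})\Omega_{ij}$. For $\Omega,\Lambda$ supported on $E\times E$, this map is thus a local diffeomorphism onto the symmetric $E\times E$ blocks. Second-order stationarity is invariant under local diffeomorphisms. So the sequence is stable in every constant direction supported on $E\times E$, contradicting Theorem~\ref{t:main}(a).
\end{proof}

\subsection{Local minima with up to $2n$ active units}

\paragraph{Setup:} Let $n\ge2$, $n<k\le2n$ and $d,r\ge k$. The data are $X=(\zeta,\psi(\zeta),0)$, where $\zeta$ is uniform on the unit ball of $\R^n$ and $\psi:\R^n\to\R^{k-n}$ is smooth. The encoder is $g(x)=Bx$, with a constant covariance that may be diagonal or full. This parallels the sigmoid experiment of \citet{koehler2022}.

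\begin{theorem}\label{t:trap}
There are a smooth $\psi$ and a constant $C$ such that, for every sufficiently small fixed $\eps$, some set $\mathcal T_\eps$ of triples $(f,B,D)$ has the following properties.
\begin{enumerate}
\item Every point of $\mathcal T_\eps$ has exactly $k$ active units and loss at least $(d-k)\log\eps-C$. There is a triple with $n$ active units and loss at most $(d-n)\log\eps+C$.
\item A path along which $(B,D)$ is continuous and $L$ is nonincreasing cannot leave $\mathcal T_\eps$.
\item The set $\mathcal T_\eps$ is open in any parameterization in which $B$, $D$ and $L$ are continuous. It contains a local minimum of $L_*$, paired with its optimal decoder, that is bounded and accurate with constants independent of $\eps$.
\end{enumerate}
\end{theorem}

In particular, suppose the decoder class approximates that optimal decoder well enough in $L^2$. Then gradient flow from an initialization with everywhere positive density is trapped with positive probability.

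\begin{proof}
\emph{The limiting problem.} For a probability measure $\nu$ on the $n$-planes of $\R^k$, represented by orthonormal frames $T$, put
\[
\Phi_\nu(Q)=\tfrac12\int\Tr(T^TQT)^{-1}\,d\nu+\tfrac12\log\det Q,\qquad Q\succ0 .
\]
Let $\nu_0$ be the rotation-invariant measure, and let $\lambda=n/k$. With $J=\sqrt\lambda\,T$ we have $W=P/\lambda$ and $\int W\,d\nu_0=I$. The expansion
\begin{equation}\label{e:expand}
\Tr\big(J^T(I+sS)J\big)^{-1}=\Tr\big[W-sWS+s^2WSPS\big]+O(|s|^3\Tr W)
\end{equation}
shows that $S\mapsto2\Phi_{\nu_0}(\lambda(I+S))$ is stationary at $0$, with Hessian the form $\mathcal H$ of Lemma~\ref{l:count}.

This form is invariant under orthogonal conjugation. Hence $I$ is $\mathcal H$-orthogonal to the traceless matrices, and on those $\mathcal H$ is a multiple of $\Tr S^2$. The multiple is positive by the equality case of Lemma~\ref{l:count}, because $\frac12k(2n+1-k)-1\ge n-1>0$. Also $\mathcal H(I)=k>0$. So $\lambda I$ is a strict local minimum.

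Let $\Phi_0=\Phi_{\nu_0}(\lambda I)$. Choose a closed ball $\mathcal B$ around $\lambda I$ in the positive definite cone and $\beta>0$ such that $\Phi_{\nu_0}\ge\Phi_0$ on $\mathcal B$ and $\Phi_{\nu_0}\ge\Phi_0+4\beta$ on $\partial\mathcal B$. For $r\times r$ matrices $\Sigma\succ0$ put $\Delta(\Sigma)=\Tr\Sigma-r-\log\det\Sigma\ge0$. Decrease $\beta$ so that $\Delta(\Sigma)\le6\beta$ implies $\frac34I\preceq\Sigma\preceq2I$.

\emph{The data.} Graphs of linear maps $\R^n\to\R^{k-n}$ are dense among $n$-planes. So $\nu_0$ is a weak limit of uniform measures on finitely many such graphs. Given such a finite family, cut the ball into slabs of equal volume, one for each linear map. Let $\psi$ equal that map on its slab, and interpolate smoothly in thin neighborhoods of the cuts. The law $\nu$ of the tangent plane is then as close to $\nu_0$ as we like. We can thus ensure that $|\Phi_\nu-\Phi_{\nu_0}|<\beta/2$ on $\mathcal B$ and that the tangent planes span $\R^k$. Let $\bar X=(\zeta,\psi(\zeta))$. Then $C_X=\E\bar X\bar X^T$ is invertible.

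\emph{Positive noise.} Let $\bar B$ consist of the first $k$ columns of $B$, and put
\[
Q=\eps^2\bar B^TD^{-1}\bar B,\qquad\Sigma=\bar BC_X\bar B^T+D .
\]
For $Q\succ0$, the code has a sufficient statistic of the form $Q^{1/2}\bar X+\eps N_k$, with $N_k$ standard Gaussian in $\R^k$. So $m$ is a function $m_\eps(Q)$. A linear decoder verifies \eqref{e:acc} uniformly over $Q\in\mathcal B$. Applying Lemma~\ref{l:limit} to convergent sequences $Q_t\in\mathcal B$ shows that
\[
F_\eps(Q):=\tfrac12m_\eps(Q)+\tfrac12\log\det(Q+\eps^2C_X^{-1})\to\Phi_\nu(Q)
\]
uniformly on $\mathcal B$. Take $\eps$ so small that $|F_\eps-\Phi_{\nu_0}|<\beta$ on $\mathcal B$. Since $\det\Sigma/\det D=\det(I+C_XQ/\eps^2)$, we have the exact identity
\begin{equation}\label{e:decomp}
L_*=c_\eps+F_\eps(Q)+\tfrac12\Delta(\Sigma),\qquad c_\eps=(d-k)\log\eps+\tfrac12(r+\log\det C_X).
\end{equation}
Define
\[
\mathcal T_\eps=\{(f,B,D):\ Q\in\operatorname{int}\mathcal B,\ \ L<c_\eps+\Phi_0+2\beta\}.
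\]
If $Q\in\partial\mathcal B$, then $L\ge L_*>c_\eps+\Phi_0+3\beta$. This proves item 2.

On $\mathcal T_\eps$, identity \eqref{e:decomp} gives the lower bound on the loss, and also $\Delta(\Sigma)\le6\beta$. Hence
\[
\tfrac34D^{-1}\preceq D^{-1/2}\Sigma D^{-1/2}\preceq2D^{-1}.
\]
The middle matrix has $r-k$ eigenvalues equal to $1$. Its other eigenvalues are those of $I+C_XQ/\eps^2$. So $D$ has $k$ eigenvalues of order $\eps^2$, and the rest lie in $[3/4,2]$. For the better solution, take $g(X)=(\zeta,0)$, $D=\mathrm{diag}(\eps^2I_n,I_{r-n})$ and $f(z)=(z_{1:n},\psi(z_{1:n}),0)$, where we may assume $\psi$ is globally Lipschitz. This proves item 1.

For item 3, let $Q$ minimize $F_\eps$ on $\mathcal B$. Then $F_\eps(Q)<\Phi_0+\beta$, so $Q$ is interior. Choose $U\in\R^{r\times k}$ with $U^TU=Q/\eps^2$ and $UC_XU^T$ diagonal. Set $D=(I+UC_XU^T)^{-1}$ and $B=[D^{1/2}U,\ 0]$. This realizes $Q$ with $D$ diagonal and $\Sigma=I$. By \eqref{e:decomp} it is a local minimum of $L_*$ and lies in $\mathcal T_\eps$. The matrix $B$ is bounded because $\Sigma=I$. The bounds on $D$ and accuracy were shown above.
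\end{proof}

The proof is unaffected by $C^1$-small changes of $\psi$. So $\psi$ can be a sigmoid network with one hidden layer, since these are $C^1$-dense on compact sets \citep{hornik1991}.

\subsection{Unconstrained encoder means}

If the encoder mean can also be changed freely, an embedding with any excess dimension can be improved locally.

\begin{proposition}\label{p:bump}
Consider a regular sequence with constant covariances such that $\|A_t(g_t(x)-g_t(x'))\|\ge\|x-x'\|/K$ on $M$. If $\rank A>n$, there are smooth maps $v$ of arbitrarily small $C^1$ norm with
\[
\lim_t\big[L_*(g_t+v,D_t,\eps_t)-L_*(g_t,D_t,\eps_t)\big]<0 .
\]
\end{proposition}

\begin{proof}
Let $x_0$ be an interior Lebesgue point of $p^*$ and of $JT^T$, with $p^*(x_0)>0$. Choose a small $b\in\R^r$ such that $Ab$ is nonzero and orthogonal to the range of $J(x_0)$. Let $\chi$ be a smooth compactly supported function with $\chi(0)=1$, and put $v(x)=\delta\chi((x-x_0)/\delta)\,b$.

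For small $b$, the maps $g_t+v$ satisfy the assumed lower bound with $2K$ in place of $K$. Decode $z$ to a point of $M$ whose encoder mean is nearest to $z$ in the norm $\|D_t^{-1/2}\cdot\|$. The error is at most $4K\eps_t\|N\|$, so both sequences are accurate and Lemma~\ref{l:limit} gives the limit of the difference. The term $\E\|g\|^2$ changes by $O(\delta^{n+1})$. Write $\chi_0(\xi)=\chi(T(x_0)\xi)$ and rescale around $x_0$. As $\delta\to0$, the limit equals
\[
\frac{\delta^np^*(x_0)}2\int_{\R^n}\Big[\Tr\big(G(x_0)+\|Ab\|^2\nabla\chi_0\nabla\chi_0^T\big)^{-1}-\Tr G(x_0)^{-1}\Big]d\xi+o(\delta^n).
\]
The integral is negative.
\end{proof}

This perturbation wrinkles the code and does not remove a unit. The proposition therefore does not imply that training with an unconstrained encoder ends with $n$ active units.

\section{Implicit bias of training in Nonlinear VAE}\label{s:training}

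In this section $D$ is constant, and $\eps$ is either fixed or trained subject to a floor $\eps\ge\eps_1>0$.

\subsection{Gradient flow on finite networks}

\paragraph{Setup:} A vector $\theta$ in a Euclidean space contains separate parameters for $f$, $g$, $D$ and $\eps$. The loss is assumed to be $C^2$ in $\theta$, as it is for tanh networks. The covariance parameters map diffeomorphically onto the positive definite matrices, or onto the positive diagonal ones (for example through log-variances). The networks $f$ and $g$ have trainable linear output layers.

The units in the last hidden layer of $f$ grow at most polynomially, and they include $w$ frozen features $\eta_1,\dots,\eta_w$. These come from a fixed sequence whose span is dense in $L^2(\mu)$, where $\mu=\mathcal N(0,2KI_r)$. Tanh features with independent Gaussian weights and biases have this property almost surely, by the $L^2$ density of tanh networks \citep{hornik1991}. The architecture is otherwise arbitrary.

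\begin{theorem}[Implicit bias of gradient flow]\label{t:flow}
Let $\eps_0$ be as in Corollary~\ref{c:uniform}, and fix $\eps_1\le\eps_0$ and $\gamma>0$. For all sufficiently large $w$, the following holds for Lebesgue-almost every initialization. Suppose the flow $\dot\theta=-\nabla L(\theta)$ converges to a bounded point with $\eps\le\eps_0$ whose decoder satisfies \eqref{e:acc}. Then at least $n$ units are active. In the full model, at most $2n$ are active. In the diagonal model, there are no $2n+1$ active variances that differ pairwise by at least $\gamma$.
\end{theorem}

We use the following lemma, proved in Appendix~\ref{a:width}.

\begin{lemma}[Finite width]\label{l:width}
For all sufficiently large $w$, the conclusion of Theorem~\ref{t:flow} holds at every second-order stationary $\theta$ that is bounded, has $\eps\le\eps_0$, and whose decoder satisfies \eqref{e:acc}.
\end{lemma}

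\begin{proof}[Proof of Theorem~\ref{t:flow}]
The loss is at least $d\log\eps_1$. Hence $\|\theta(s)-\theta(0)\|^2\le s\,(L(\theta(0))-d\log\eps_1)$, and the flow exists for all $s\ge0$. Its time-one map is $C^1$ with everywhere invertible Jacobian. At a stationary point this Jacobian is $\exp(-\nabla^2L)$.

Any limit of the flow is stationary. If it satisfies the hypotheses and violates the conclusion, then by Lemma~\ref{l:width} the Jacobian there has an eigenvalue greater than $1$. Theorem~2 of \citet{lee2019} states that, for a $C^1$ map with everywhere invertible Jacobian, the initial points whose iterates converge to any such fixed point form a null set.
\end{proof}

\subsection{Perturbed training from every initialization}

We now remove the accuracy hypothesis and the exception for equal variances. With more than $2n$ sharply encoded units, a random linear perturbation makes the code accurate. So the range of $k$ in which the Hessian has a negative direction is also a range in which accuracy can be restored.

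\paragraph{Setup:} The decoder is unconstrained, and the encoder has a linear output layer and a linear skip connection. Fix any radius $\tau\in(0,1/2]$. A \emph{kick} draws $\Gamma\in\R^{r\times d}$ and a symmetric $S\in\R^{r\times r}$, independently and uniformly from the Frobenius balls of radius $\tau$. It sets
\[
g(x)\leftarrow g(x)+\Gamma x,\qquad D\leftarrow D^{1/2}(I+S)^{-1}D^{1/2},
\]
and refits the decoder optimally. In the diagonal model it also rotates the latent space to make $D$ diagonal again, which costs nothing by \eqref{e:rot}.

A \emph{round} of training is an arbitrary update that does not increase $L$, such as a stretch of gradient flow, followed by a fresh kick that is kept only if it lowers $L$. Call a point \emph{overactive} if it is bounded and more than $2n$ eigenvalues of $D$ are at most $K\eps^2$.

\begin{theorem}[Escape from excess dimension]\label{t:kick}
Let $n\ge2$. There are $c,C>0$ and $\eps_0\in(0,1/2)$, depending on the data and on $\mathcal G,K,\tau$, such that:
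\begin{enumerate}
\item At every overactive point with $\eps\le\eps_0$, with probability at least $c$, the loss after a kick is at most
\[
\min\{L_*(g,D,\eps)-c,\ \ (d-r)\log\eps+C\}.
\]
\item For $\eps_1\le\eps_0$ and every initialization, the expected total number of rounds whose kick is applied at such a point is $O(\log(1/\eps_1))$. The constant does not depend on the initialization or on the updates.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose item 1 fails. Then there are overactive points with $\eps_t\to0$ at which it fails for $(c,C)=(1/t,t)$. The law of the kick is equivariant under rotations. So we may assume that the $D_t$ are diagonal and the sequence is regular. Let $E=\{i:A_{ii}>0\}$ and $k=|E|$. Then $k\ge2n+1\ge n+3$.

Write the loss after the kick $(S,\Gamma)$ as $d\log\eps_t-\frac12\log\det D_t+\frac12\Psi_t(S,\Gamma)$. With $J_\Gamma=J+A\Gamma T$, define
\[
\Psi(S,\Gamma)=\E\Tr\big(J_\Gamma^T(I+S)J_\Gamma\big)^{-1}+\E\|g(X)+\Gamma X\|^2+\Tr\big(D_\infty(I+S)^{-1}\big)+\log\det(I+S).
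\]
For fixed $(S,\Gamma)$ the kicked sequence is regular. Lemma~\ref{l:limit} gives
\begin{equation}\label{e:lsc}
\liminf_t\Psi_t(0,0)\ge\Psi(0,0).
\end{equation}
It also gives $\Psi_t(S,\Gamma)\to\Psi(S,\Gamma)<\infty$ along any subsequence on which the kicked points are accurate. Below, $C'$ denotes constants that do not depend on $t$.

\emph{Step 1: kicks restore accuracy.} After an invertible linear change of variables, the kicked code is $U(X)+N$, where
\[
U(x)=(I+S)^{1/2}D_t^{-1/2}(g_t(x)+\Gamma x).
\]
Let $M_t$ be a maximal $\eps_t$-separated subset of $M$. Decode to the point $\hat X\in M_t$ that minimizes $\|U(X)+N-U(\hat X)\|$. Since $U$ is $C'/\eps_t$-Lipschitz, we have $\|U(\hat X)-U(X)\|\le2\|N\|+C'$.

For $x\ne x'$, the coordinates in $E$ of $\Gamma(x'-x)/\|x'-x\|$ have a uniformly bounded joint density. The entries of $D_t^{-1/2}$ on $E$ are of order $1/\eps_t$. Therefore, for every $R>0$,
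\[
\Pr_\Gamma\big(\|U(x')-U(x)\|\le R\big)\le\big(C'R\,\eps_t/\|x'-x\|\big)^k .
\]
At most $C'2^{jn}$ points of $M_t$ lie within distance $2^j\eps_t$ of any given point. A union bound over dyadic shells gives
\[
\E\|\hat X-X\|^{5/2}\le C'\eps_t^{5/2}\sum_{j\ge0}2^{j(n+5/2-k)}\le C'\eps_t^{5/2},
\]
where the expectation includes the kick.

So $Y_t=\eps_t^{-5/2}\E[\|\hat X-X\|^{5/2}\mid S,\Gamma]$ has bounded mean. By Fatou's lemma $\liminf_tY_t<\infty$ almost surely, and hence $\Psi(S,\Gamma)<\infty$ almost surely. For fixed $R,\delta>0$, each $(S,\Gamma)$ belongs to only finitely many of the events $\{Y_t\le R,\ |\Psi_t-\Psi|>\delta\}$. Together with Markov's inequality, this shows that $\Psi_t(S,\Gamma)\to\Psi(S,\Gamma)$ in probability.

\emph{Step 2: $\Psi(S,\Gamma)<\Psi(0,0)$ with positive probability.} If $\Psi(0,0)=\infty$, this follows from Step 1. Otherwise $\E\Tr W<\infty$, and $S\mapsto\Psi(S,0)$ is smooth. Restrict it to $S$ supported on $E\times E$, where $D_\infty$ vanishes. By \eqref{e:expand}, either its gradient at $0$ is nonzero, or $\E W_E=I$ and its Hessian is $\mathcal H$. In the second case Lemma~\ref{l:count} gives a negative direction. In both cases $0$ is not a local minimum. By continuity, $\Psi(S,0)<\Psi(0,0)$ on a nonempty open subset of the whole ball of radius $\tau$.

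By Fubini's theorem it now suffices to show that, for fixed $S$,
\begin{equation}\label{e:avg}
\E_\Gamma\Psi(S,s\Gamma)\to\Psi(S,0)\qquad\text{as }s\downarrow0 .
\end{equation}
Only the first term of $\Psi$ needs an argument. Let $\sigma(x)$ be the least singular value of $J(x)$, so that $\E\sigma^{-2}<\infty$. We claim that
\[
\E_\Gamma\Tr(J_{s\Gamma}^TJ_{s\Gamma})^{-1}\le C'\sigma^{-2}\qquad\text{uniformly in $x$ and $s$}.
\]
If $s\tau\|A\|\le\sigma/2$, this holds because the least singular value of $J_{s\Gamma}$ is at least $\sigma/2$. Otherwise, recall that $\Tr(J_{s\Gamma}^TJ_{s\Gamma})^{-1}$ is the sum, over the columns of $J_{s\Gamma}$, of the inverse squared distance to the span of the other columns. This span has codimension at least $k-n+1\ge3$ in $\R^E$, so the inverse squared distance is locally integrable. The rows in $E$ of $\Gamma T$ have a bounded joint density with bounded support. Integrating first over the column in question gives the bound $C's^{-2}\le C'\sigma^{-2}$. This proves the claim. Since $I+S\succeq I/2$, dominated convergence in $x$ gives \eqref{e:avg}.

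\emph{Step 3: conclusion.} By Step 2 there are finite numbers $b_1<b_2<b_3<\Psi(0,0)$ such that $\Pr(\Psi(S,\Gamma)\le b_1)>0$. By Step 1, $\Pr(\Psi_t(S,\Gamma)\le b_2)$ stays bounded away from $0$. By \eqref{e:lsc}, $\Psi_t(0,0)\ge b_3$ for large $t$. Finally, \eqref{e:bounded} gives $-\frac12\log\det D_t\le-r\log\eps_t+C'$. These three facts contradict the choice of the sequence, which proves item 1.

For item 2, call a kick as in item 1 a success if it achieves the stated bound. After the first success the loss is at most $r\log(1/\eps_1)+C$. Each later success lowers it by at least $c$, and it never falls below $d\log\eps_1$. So there are at most $1+((d+r)\log(1/\eps_1)+C)/c$ successes. Each attempt succeeds with conditional probability at least $c$. The expected number of attempts is thus at most $1/c$ times this number.
\end{proof}

\section{Comparison with simulations}\label{s:sim}

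We ran no new experiments. \citet[Tables 2--5]{koehler2022} report the number of small encoder variances for eleven nonlinear configurations, with $n$ between $2$ and $7$ and up to $24$ latent units. With a floor on the decoder variance, which is the regime of Section~\ref{s:training}, all eleven counts are $n$ or $n+1$. Without a floor, ten of the eleven mean counts lie in $[n,2n]$. The exception is a mean of $5$ for a $2$-sphere. It was recorded while the loss was still decreasing, so it need not describe a stationary point.

Most of these counts are well below $2n$. The examples in Theorem~\ref{t:trap} have tangent planes spread almost evenly over $\R^k$, and the bound may be smaller for data whose tangent planes are more concentrated.

\appendix

\section{Deferred Proofs from Section~\ref{s:landscape}}\label{a:limit}

\begin{proof}[Proof of Lemma~\ref{l:limit}]
It suffices to prove the claims along a further subsequence of any given subsequence.

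Draw $X'$ from the conditional law of $X$ given $Z_t$, independently of $(X,N)$ given $Z_t$. Put
\[
V=(X'-X)/\eps_t,\qquad N'=D_t(X')^{-1/2}\big(Z_t-g_t(X')\big).
\]
The triple $(X',N',Z_t)$ has the same law as $(X,N,Z_t)$. Hence $N'$ is standard Gaussian and $\E\|V\|^2=2m_t$. In the accurate case, the triangle inequality gives $\E\|V\|^p\le(2K)^p$. Let $\pi_t$ be the conditional law of $(V,N')$ given $(X,N)$.

\emph{Step 1: the posterior near $X$.} Fix $X=x$ and $N$. By Bayes' rule $\pi_t=\omega_t/|\omega_t|$, where $|\cdot|$ denotes total mass and $\omega_t$ is the image under $x'\mapsto(V,N')$ of
\[
\eps_t^{-n}\Big(\frac{\det D_t(x)}{\det D_t(x')}\Big)^{1/2}e^{-\|N'\|^2/2}\,\frac{p^*(x')}{p^*(x)}\,d\mathrm{vol}(x').
\]
Here
\[
N'=D_t(x')^{-1/2}D_t(x)^{1/2}\Big(N-A_t(x)\frac{g_t(x')-g_t(x)}{\eps_t}\Big).
\]
Let $\omega$ be the image of $e^{-\|N-J\xi\|^2/2}d\xi$ under $\xi\mapsto(T\xi,N-J\xi)$, for $\xi\in\R^n$. We claim that along a subsequence, almost surely,
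\begin{equation}\label{e:vague}
\int\varphi\,d\omega_t\to\int\varphi\,d\omega\quad\text{for all bounded continuous $\varphi$ that vanish for large $\|V\|$}.
\end{equation}

Put $u_t=g_t-g$. In local coordinates, the $L^2$ norm of a difference quotient is bounded by the $L^2$ norm of the gradient. So for each $R$, each compact subset $M_0$ of the interior of $M$, and large $t$,
\[
\int_{M_0}\Big[\eps_t^{-n}\int_{\|x'-x\|\le R\eps_t}\frac{\|u_t(x')-u_t(x)\|^2}{\eps_t^2}\,d\mathrm{vol}(x')\Big]d\mathrm{vol}(x)\le C\|\nabla u_t\|_{L^2}^2\to0 .
\]
Along a diagonal subsequence, the bracket tends to $0$ for all $R$ and almost every $x$. Almost surely, $x$ is also an interior point at which $g$ is differentiable, the limits in (R2) hold, and $p^*$ is positive and has a Lebesgue point.

At such a point substitute $x'=\exp_x(\eps_tT\xi)$. On bounded sets of $\xi$, the volume Jacobian divided by $\eps_t^n$ tends to $1$, and $p^*(x')/p^*(x)\to1$ in $L^1$. Also $V\to T\xi$, and $(g_t(x')-g_t(x))/\eps_t\to\nabla g(x)\xi$ in measure. By (R3), the determinant ratio tends to $1$ and $N'\to N-J\xi$ in measure. Bounded convergence gives \eqref{e:vague}.

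\emph{Step 2: tightness identifies the limit.} Fix $(X,N)$ for which \eqref{e:vague} holds. Consider any subsequence on which $\int\|V\|^2d\pi_t$ is bounded. For each $\delta\in(0,1)$ there is a compactly supported continuous cutoff $0\le\varphi(V)\le1$ with $\int\varphi\,d\pi_t\ge1-\delta$. Then
\[
|\omega|\le\liminf_t|\omega_t|\le\limsup_t|\omega_t|\le(1-\delta)^{-1}\int\varphi\,d\omega<\infty .
\]
So $|\omega|$ is finite, which means that $G$ is invertible. Letting $\delta\to0$ gives $|\omega_t|\to|\omega|$. Along this subsequence, $\pi_t$ therefore converges weakly to the law of
\begin{equation}\label{e:gauss}
\big(T(J^+N+\xi_0),\ (I-P)N-J\xi_0\big),\qquad\xi_0\sim\mathcal N(0,G^{-1}).
\end{equation}

\emph{Step 3: the lower bound.} By Step 2, almost surely
\[
\liminf_t\int\|V\|^2d\pi_t\ge\|J^+N\|^2+\Tr G^{-1},
\]
where the right side is infinite if $G$ is singular. Its expectation is $2\,\E\Tr G^{-1}$. Fatou's lemma gives item 1.

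\emph{Step 4: convergence.} Assume accuracy. Then $m_t$ is bounded, so $\E\Tr G^{-1}<\infty$ by item 1. We have
\[
e_t=\int V\,d\pi_t,\qquad h_t=\Cov_{\pi_t}\big(V,\ \tfrac12\Tr S(X')-\tfrac12N'^TS(X')N'\big),\qquad X'=X+\eps_tV .
\]
Replace $\pi_t$ by the law \eqref{e:gauss} and $S(X')$ by $S(X)$. These quantities become $e=TJ^+N$ and $h=TJ^+S(I-P)N$. For $h$, odd moments of $\xi_0$ vanish, so only the cross term $\xi_0^TJ^TS(I-P)N$ contributes.

Choose $a$ with $1/p+2/a<1$, and let $Y_t=\int(\|V\|^p+\|N'\|^a)\,d\pi_t$. The means $\E Y_t$ are bounded. Fix $(X,N)$ satisfying \eqref{e:vague}, and any subsequence on which $Y_t$ is bounded. Along it, Step 2 and uniform integrability give $(e_t,h_t)\to(e,h)$. Thus for all $R,\delta>0$, the indicator of
\[
\{Y_t\le R,\ \|e_t-e\|+\|h_t-h\|>\delta\}
\]
tends to $0$ almost surely. By Markov's inequality, $(e_t,h_t)\to(e,h)$ in probability.

By the inequalities of Jensen and H\"older, $e_t$ and $h_t$ are bounded in $L^{p'}$ for every $p'<p$. So they converge in each of these spaces. In particular $m_t=\E\|e_t\|^2\to\E\Tr G^{-1}$.
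\end{proof}

\section{Deferred Proofs from Section~\ref{s:training}}\label{a:width}

\begin{proof}[Proof of Lemma~\ref{l:width}]
Suppose there are counterexamples $(f_t,g_t,D_t,\eps_t)$ with widths $w_t\to\infty$. Pass to a subsequence on which $(g_t,D_t,\eps_t)$ converges to a bounded point $(g,D,\eps)$ with $\eps_1\le\eps\le\eps_0$. We will show that this point is accurate and stable. Corollary~\ref{c:uniform} then applies to it. Since $D$ has no eigenvalue near $1/2$, the number of active units is eventually constant, and gaps of size $\gamma$ persist in the limit. This gives a contradiction.

\emph{Accuracy.} The codes $Z_t=g_t(X)+D_t^{1/2}N$ converge pointwise to $Z$. By \eqref{e:bounded} and $\eps_t\ge\eps_1$, their laws have uniformly bounded densities with respect to $\mu$. The optimal decoders $f_{*,t}$ are uniformly bounded and converge locally uniformly to $f_*$.

Let $\mathcal V_w$ be the space of $\R^d$-valued linear combinations of $\eta_1,\dots,\eta_w$. Stationarity in the output layer makes $f_t(Z_t)$ the orthogonal projection of $X$ onto a space of functions of $Z_t$ that contains $\mathcal V_{w_t}$. It is then also the projection of $f_{*,t}(Z_t)$. Hence
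\[
\|f_t(Z_t)-f_{*,t}(Z_t)\|_{L^2}\le C\,\mathrm{dist}_{L^2(\mu)}(f_{*,t},\mathcal V_{w_t})\to0 .
\]
So $\tilde e_t=(f_t(Z_t)-X)/\eps_t$ converges in $L^2$ to $e=(f_*(Z)-X)/\eps$. By \eqref{e:acc} it also converges in $L^{p'}$ for $p'<p$, and Fatou's lemma gives $\|e\|_{L^p}\le K$. Thus the limit is accurate.

\emph{Stability.} In the full model, fix a constant direction $S$ and consider the encoder paths $(g_t,D_t^{1/2}(I+sS)^{-1}D_t^{1/2})$. In the diagonal model, fix $(\Omega,\Lambda)$ and consider $(e^{s\Omega}g_t,D_te^{s\Lambda})$. The derivatives $\dot\rho_t,\ddot\rho_t$ of the density ratios are polynomials in $N$ of degree at most four. Their coefficients converge, uniformly in $X$, to those of the corresponding path through $(g,D)$.

For that limiting path, the function $h(z)=-\E[\dot\rho\,e\mid Z=z]$ is continuous and grows at most polynomially. Choose $\tilde h_t\in\mathcal V_{w_t}$ with $\tilde h_t\to h$ in $L^2(\mu)$. Then $\tilde h_t(Z_t)\to h(Z)$ in $L^2$.

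Move the encoder along its path and the decoder along $f_t+s\eps_t\tilde h_t$. This is a smooth path in parameter space. So at $s=0$ the loss has zero first derivative and nonnegative second derivative. The derivatives of the normalized reconstruction error are the right-hand sides of \eqref{e:var}, evaluated at $\dot\rho_t,\ddot\rho_t,\tilde e_t,\tilde h_t(Z_t)$. They converge to $\dot m$ and $\ddot m$ for the limiting path. The remaining terms of the loss are explicit, and their derivatives converge too.

Hence $L_*$ has zero first derivative and nonnegative second derivative along every such path through $(g,D)$. These paths are all the lines through the origin in the coordinates $S$ or $(\Omega,\Lambda)$. So the limit is stable.
\end{proof}

\end{document}
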